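# A Short Proof of the Confidence Superset Theorem for Random Fields

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Perone Pacifico, Genovese, Verdinelli and Wasserman build a confidence superset for the null set of a random field by testing unions of cells in shrinking partitions. Their theorem asserts that the limit set covers the interior of the null set, and that its closure covers the whole null set. We derive the first assertion from one application of Fatou's lemma, using neither nested partitions nor any relation between the tests. The second assertion is false as printed. The same proof gives it whenever the null set lies in the closure of its interior, and for dyadic partitions of a cube no weaker condition on the null set alone suffices. For those partitions, with continuous Gaussian noise of constant variance, we determine which nonnegative means satisfy the second assertion at every signal strength. All continuous ones do.

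*Keywords:* closed testing, confidence supersets, Fatou's lemma, random fields.

## 1. INTRODUCTION

This paper simplifies the proof of Theorem 1 of Perone Pacifico, Genovese, Verdinelli and Wasserman (2003), henceforth PGVW, on which their false discovery methods for random fields depend. Statements and numbering refer to that report. We have not compared its wording with the journal version (2004).

Let $X$ be a random field with mean $\mu$ on a topological space $S$. Write $S_0=\{s:\mu(s)=0\}$ for the null set and $S_0^o$ for its interior, and fix $0<\alpha<1$. PGVW take nested finite partitions $\mathcal S_n$ with shrinking cells. They test every union of cells of $\mathcal S_n$ at level $\alpha$, and let $U_n$ be the union of the retained sets. With $U$ the closure of $\lim_n U_n$, their theorem asserts that

$$\mathbb P\left(\lim_n U_n\supset S_0^o\right)\ge 1-\alpha \tag{1}$$

and

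$$\mathbb P(U\supset S_0)\ge 1-\alpha. \tag{2}$$

Our argument for (1) has two steps:

1. If a point of $S_0^o$ is missed, then one fixed sequence of level $\alpha$ tests commits a type I error at every stage from some point on.
2. By Fatou's lemma, this has probability at most $\alpha$.

The sequence of tests is taken from PGVW, whose proof is itself short. They show that the retained classes increase with $n$ (their Lemma 4), bound the coverage at each stage, and pass to the limit in two increasing sequences of sets, one of them random. That last step is stated without argument. Following the rejections, instead of the coverage, removes the need for both monotonicity statements and completes the limit in one line.

PGVW give no argument for (2), and it cannot be proved as printed (Example 1). We prove it under conditions that Section 3 shows to be sharp.

The closest general result is the closure principle of Marcus, Peritz and Gabriel (1976); see Hemerik (2026) for a recent account. Goeman and Solari (2010) and Fischer, Bofill Roig and Brannath (2024) give related principles for infinitely many hypotheses, and both pass to the limit along monotone events. These principles reduce the problem to a single test of the whole null set. The procedure of PGVW need never perform that test, and Remark 3 shows that its outcome does not control coverage. For step-up methods on a continuum, see Blanchard, Delattre and Roquain (2014).

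## 2. COVERING THE INTERIOR OF $S_0$

### 2.1 A single partition.

Let $\mathcal S_n$ be a nonrandom finite partition of $S$. We call its elements *cells*, and their unions *$n$-blocks*. For each nonempty block $A$, the statistic $X(A)=\sup_{s\in A}X(s)$ is taken to be a random variable, possibly infinite. As in PGVW, we are given a tail function $p(z,A)$, nonincreasing in $z$, with

$$p(z,A)=\mathbb P(X(A)\ge z)\qquad\text{when } A\subset S_0 .$$

The block $A$ is *rejected* if $p(X(A),A)<\alpha$ and *retained* otherwise. The empty block is always retained. Let $U_n$ be the union of the retained $n$-blocks.

These tests have level $\alpha$:

$$\mathbb P(A\text{ is rejected})\le\alpha\qquad\text{for every block }A\subset S_0. \tag{3}$$

Indeed, the set $\{z:p(z,A)<\alpha\}$, if nonempty, is an increasing union of intervals $[z_k,\infty]$, and $X(A)$ falls in the $k$-th with probability $p(z_k,A)<\alpha$.

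**Remark 1** PGVW compute $U_n$ by a step-down algorithm, using their property (10) that $p(z,A)$ is nondecreasing in $A$. They order the cells $S_{(1)},\dots,S_{(N)}$ by decreasing supremum and output the first retained set among $V_k=\bigcup_{j\ge k}S_{(j)}$, where $V_{N+1}=\emptyset$. The usual step-down argument (Holm, 1979; Romano and Wolf, 2005) shows that the output is $U_n$. It lies in $U_n$ because it is retained. Conversely, if $S_{(k)}$ is the first cell of a retained block $A$, then $A\subset V_k$ and $X(A)=X(V_k)$. So $V_k$ is retained, and the output contains $A$. ■

### 2.2 A sequence of partitions.

**Definition 1** (PGVW) The partitions $\mathcal S_n$ are *degenerating* if, for every $s\in S$ and every neighborhood $O$ of $s$, the cell of $\mathcal S_n$ containing $s$ lies in $O$ for all large $n$.

Let $U_\infty$ be the set of points that belong to infinitely many $U_n$, and let $U$ be its closure. For nested partitions every $n$-block is an $(n+1)$-block, so $U_\infty$ is the set $\lim_n U_n$ in (1). Throughout, a lower bound on the probability of a statement means that it holds on an event of at least that probability. Upper bounds are read in the corresponding way.

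**Theorem 1** *For degenerating partitions, nested or not,*

$$\mathbb P(U_\infty\supset S_0^o)\ge 1-\alpha .$$

*If also $S_0\subset\overline{S_0^o}$, then $\mathbb P(U\supset S_0)\ge1-\alpha$.*

The proofs of the numbered results are collected in Section 4.

**Remark 2** The proof uses the tests only through (3). With $U_n$ defined as the union of the retained $n$-blocks, Theorem 1 therefore holds for any level $\alpha$ tests. The statistic may change with the block and with $n$. ■

**Example 1** Assertion (2) needs some additional hypothesis. Take dyadic partitions of $[0,1]$ and $X(s)=\mu(s)+\xi$, where $\xi$ is standard normal with distribution function $\Phi$. The null tail function is $p(z,A)=1-\Phi(z)$. Let $\mu(1/2)=0$ and $\mu=\theta>0$ elsewhere. Every nonempty block has $X(A)=\theta+\xi$, so these blocks are all retained or all rejected together. Hence

$$\mathbb P(U\supset S_0)=\Phi\left(\Phi^{-1}(1-\alpha)-\theta\right)<1-\alpha .$$

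**Remark 3** One might hope to prove (1) by testing $S_0$ alone, as in the closure principle. But retaining $S_0$ does not imply coverage. Take dyadic partitions of $[0,1]$ and $\alpha\le1/2$. Let $\eta$ be a fair random sign and $W$ an independent uniform variable on $(0,1)$. Put $X=\mu+Z$ and $p(z,A)=\mathbb P(Z(A)\ge z)$, where

$$Z(s)=\eta\,\{1-W(1/3-s)_+\},\qquad \mu(s)=3\cdot\mathbf 1\{s\ge 1/3\}.$$

The relatively open set $S_0=[0,1/3)$ would never be rejected, since $X(S_0)\le1$ and $p(1,S_0)=1/2$. A block meeting $[1/3,1]$ has p-value $0$. Any other nonempty block has $\sup A<1/3$, and so has p-value $W/2$ when $\eta=1$. Thus $U=\emptyset$ on the event $\{\eta=1,\ W<2\alpha\}$, which has probability $\alpha$. ■

## 3. THE GAUSSIAN CASE

This section determines how far (2) can be saved. Nothing in it is needed for Theorem 1.

Let $S=[0,1]^d$. Let $\mathcal S_n$ consist of the half-open dyadic cubes of side $2^{-n}$, with the upper faces of $S$ added to the adjacent cubes. Suppose that $X=\theta\mu+Z$, where $\theta>0$, $\mu\ge0$, and $Z$ is a centered Gaussian field with continuous paths and constant positive variance, scaled to be $1$. Use the exact tail function $p(z,A)=\mathbb P(Z(A)\ge z)$. The homogeneous noise fields in Section 5 of PGVW are of this kind.

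For $\epsilon>0$, let $N_\epsilon$ be the union of all cells, from all the partitions, on which $\mu\le\epsilon$. Put

$$K=\bigcap_{\epsilon>0}\overline{N_\epsilon}.$$

**Theorem 2** *In this Gaussian model:*

*(i) With probability at least $1-\alpha$, $U_\infty\supset N_\epsilon$ for some $\epsilon>0$, and hence $U\supset K$.*

*(ii) If $s\notin K$, then $\mathbb P(s\in U)\to0$ as $\theta\to\infty$.*

*Consequently, (2) holds for every $\theta>0$ if and only if $S_0\subset K$.*

**Remark 4** Suppose $\mu$ is continuous at each point of $S_0$. Then $S_0\subset N_\epsilon$ for every $\epsilon>0$, so $\mathbb P(U_\infty\supset S_0)\ge1-\alpha$. No closure is needed, and $S_0$ may have empty interior. ■

**Remark 5** Given any set $S_0\subset S$, let $\mu$ be the indicator of its complement. Every dyadic cell lies in the closure of its interior, so $K\subset\overline{N_{1/2}}\subset\overline{S_0^o}$. If $S_0\not\subset\overline{S_0^o}$, the coverage in (2) therefore tends to zero as $\theta\to\infty$. Thus the condition in Theorem 1 is necessary for (2) to hold for all means with a given null set. ■

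## 4. PROOFS

**Theorem 1** *For degenerating partitions, $\mathbb P(U_\infty\supset S_0^o)\ge1-\alpha$. If also $S_0\subset\overline{S_0^o}$, then $\mathbb P(U\supset S_0)\ge1-\alpha$.*

PROOF. Let $I_n$ be the largest $n$-block inside $S_0$, and let $R_n$ be the event that this nonrandom block is rejected. Suppose $s\in S_0^o\setminus U_\infty$. For all large $n$ we have $s\in I_n$, by Definition 1, and $s\notin U_n$, so $I_n$ is rejected. By Fatou's lemma and (3),

$$\mathbb P(U_\infty\not\supset S_0^o)\le\mathbb P\left(\liminf_n R_n\right)\le\liminf_n\mathbb P(R_n)\le\alpha .$$

Taking closures in $U_\infty\supset S_0^o$ gives the second statement. □

**Theorem 2** *In the model of Section 3, (i) with probability at least $1-\alpha$, $U_\infty$ contains some $N_\epsilon$, and (ii) $\mathbb P(s\in U)\to0$ as $\theta\to\infty$ for each $s\notin K$.*

PROOF. For a nonempty block $A$, let $q(A)=\max\{z:p(z,A)\ge\alpha\}$. This exists and is finite, because $p(\cdot,A)$ is left continuous with limits $1$ and $0$. The block is rejected exactly when $X(A)>q(A)$. Also $q(A)\le q(S)$ and $\mathbb P(Z(A)>q(A))\le\alpha$.

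(i) Write $\bar\Phi=1-\Phi$ and $\varphi=\Phi'$. We first show that, for every nonempty $A\subset S$,

$$\mathbb P(Z(A)>z)\,/\,\bar\Phi(z)\quad\text{is nondecreasing in }z. \tag{4}$$

This rests on a known factorization of the density of a Gaussian maximum (see Chernozhukov, Chetverikov and Kato, 2015), which we derive for completeness.

Suppose $A$ is finite, with field values $Z_1,\dots,Z_m$ and correlations $\rho_{ij}$. For fixed $j$, the vector of residuals $W_{ij}=Z_i-\rho_{ij}Z_j$ is independent of $Z_j$. Given $Z_j=u$, the probability that $j$ is the first index attaining the maximum is therefore

$$G_j(u)=\mathbb P\left(W_{ij}<(1-\rho_{ij})u\text{ for all }i<j,\quad W_{ij}\le(1-\rho_{ij})u\text{ for all }i>j\right).$$

Since $\rho_{ij}\le1$, the function $G=\sum_jG_j$ is nondecreasing. As $\mathbb P(Z(A)>z)=\int_z^\infty G\varphi$, the ratio in (4) is the $\varphi$-weighted average of $G$ over $(z,\infty)$, which is nondecreasing in $z$. For general $A$, let finite sets $B_m$ increase to a dense subset of $A$. By path continuity the events $\{Z(B_m)>z\}$ increase to $\{Z(A)>z\}$, and (4) follows.

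Now fix $\epsilon>0$, and let $A_n$ be the largest $n$-block on which $\mu\le\epsilon$. If $A_n$ is empty, it is retained. Otherwise $X(A_n)\le Z(A_n)+\theta\epsilon$. With $q=q(A_n)$, (4) and $\varphi\le1$ give

$$\mathbb P(A_n\text{ is rejected})\le\mathbb P(Z(A_n)>q-\theta\epsilon)\le\alpha\,\frac{\bar\Phi(q-\theta\epsilon)}{\bar\Phi(q)}\le\alpha+c\epsilon,\qquad c=\frac{\alpha\theta}{\bar\Phi(q(S))}.$$

Let $F_\epsilon$ be the event that $A_n$ is rejected for all large $n$. By Fatou's lemma, $\mathbb P(F_\epsilon)\le\alpha+c\epsilon$. The partitions are nested, so each point of $N_\epsilon$ lies in $A_n$ for all large $n$. Hence $N_\epsilon\subset U_\infty$ outside $F_\epsilon$. The event $\bigcap_kF_{1/k}$ has probability at most $\alpha$, and outside it $U_\infty$ contains some $N_{1/k}$.

(ii) Choose $\epsilon>0$ with $s\notin\overline{N_\epsilon}$. A block $A\not\subset N_\epsilon$ contains a point where $\mu>\epsilon$, so $X(A)>\theta\epsilon+\min_SZ$. On the event $\{\theta\epsilon+\min_SZ\ge q(S)\}$ all such blocks are rejected. Then $U\subset\overline{N_\epsilon}$, and $s\notin U$. The probability of this event tends to one as $\theta\to\infty$. □

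## 5. DISCUSSION

Coverage of $S_0^o$ requires only shrinking cells and tests of the correct level. The supremum statistic, the monotonicity of its tail function in $A$, and the nesting of the partitions serve to make $U_n$ easy to compute.

The failure of (2) has limited effect on the false discovery envelopes of PGVW, which need only that $U$ contain $S_0$ up to a set of measure zero. By Theorem 1, this holds with probability at least $1-\alpha$ whenever $S_0\setminus\overline{S_0^o}$ has measure zero.

Like the original theorem, our results concern tests whose level is at most $\alpha$. We have not bounded the error caused by approximating the tail function.
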